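# Exact moments of the integrated squared error and the choice of kernel order for kernel distribution function estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed form for the mean integrated squared error (MISE) of a kernel estimator of a normal mixture distribution function is extended to every joint moment of the integrated squared error (ISE), and to mixtures with truncated components, which may have bounded support and jumps. The expressions hold for all sample sizes and for Gaussian-based kernels of all orders.

A Berry–Esseen bound, uniform in the kernel order, is then used to find the probability that the kernel estimator with MISE-optimal bandwidth has a smaller ISE than the empirical distribution function. For every normal mixture this probability moves from 1/2 to 1 as the kernel order crosses $\ln n/(3\ln\ln n)$, and the shape of the transition is explicit. For densities with a discontinuous derivative the transition occurs at a finite order.

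**Key Words and Phrases:** finite sample, Gaussian-based kernel, integrated squared error, kernel order, truncated normal mixture.

**MSC 2020 subject classifications:** 62G05, 62G20

## 1 Introduction

Consider $n$ independent observations $X_1,\ldots,X_n$ with common distribution function (cdf) $F$. Given a symmetric function $k$ of unit integral, its antiderivative $K$, and a bandwidth $h>0$, the kernel distribution function estimator (KDFE) is

$$\widehat F(x;h)=\frac1n\sum_{i=1}^nK\big((x-X_i)/h\big).\tag{1.1}$$

The value $h=0$ stands for the empirical distribution function (EDF) $F_n$. The error incurred in a given sample is $\mathrm{ISE}[\widehat F]=\int(\widehat F-F)^2dx$, and its expectation is the MISE.

Exact MISE calculations began in density estimation, with Fryer (1976), Marron and Wand (1992), and Hansen (2005). For the KDFE, Abdous (1993) and Chacón, Monfort and Tenreiro (2014) express MISE as a Fourier integral. Oryshchenko (2016, Theorem 2) evaluates it as a finite sum when $F$ is a normal mixture (NM) and $k$ is a Gaussian-based kernel of Wand and Schucany (1990).

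That theorem has two limitations. As its author notes, it leaves out distributions whose density is positive at the boundary of a bounded support. It also gives only the mean of ISE, so it cannot show whether an average gain from smoothing is likely to be realised in the sample at hand. Theorem 2 below removes both limitations. It gives all joint moments of the ISEs of any number of estimators, for mixtures of truncated normal densities. The earlier theorem is the case of the first moment without truncation.

The distinction between ISE and MISE matters here. For a fixed kernel, Shirahata and Chu (1992) found that the advantage of the KDFE over the EDF in MISE need not carry over to ISE; Tenreiro (2003) studies ISE with data-driven bandwidths. Theorems 4 and 5 determine how high the kernel order must be for the advantage to carry over. No novelty is claimed for the limit 1/2 which they give for a fixed order and a smooth density. The moment formula, the approximation uniform in the order, and the thresholds appear to be new.

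Section 2 contains the exact moments and the normal approximation. Section 3 applies them to the choice of kernel order, and Section 4 comments on their scope. Appendix A contains the proofs, and Appendix B reduces the formulae to normal densities and cdfs.

## 2 Main results

The $N(\mu,\sigma^2)$ density is written $\phi(x;\mu,\sigma^2)$, and $\phi,\Phi$ refer to the standard normal law. For a positive definite matrix $\Sigma$, let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For an integer vector $\alpha$, the function $\phi_\Sigma^{(\alpha)}$ is obtained by differentiating $\alpha_i$ times in coordinate $i$, where a negative $\alpha_i$ means repeated integration from $-\infty$. Only $\alpha_i\ge-2$ will occur. Each such function is a finite combination of polynomials, normal densities and multivariate normal cdfs (Appendix B).

Also let $x_+=\max(x,0)$, $R(g)=\int g^2$, $V_F=\int F(1-F)$, $\psi(k)=\int K(1-K)$, and $k_h(x)=k(x/h)/h$, with $k_0$ the unit mass at zero.

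### 2.1 Truncated normal mixture distributions

A truncated normal mixture (TNM) is a probability density of the form

$$f(x)=\sum_{j=1}^mw_j\,\phi(x;\mu_j,\sigma_j^2)\,\mathbf 1\{x\le b_j\},\tag{2.1}$$

with $w_j,\mu_j\in\mathbb R$, $\sigma_j>0$ and $-\infty<b_j\le\infty$. Since weights may be negative, a component can be restricted to any interval by taking a difference of two terms. The class thus contains the half-normal and two-piece normal densities, and every NM density conditioned on a finite union of intervals. The NM class is the case where all $w_j>0$ and all $b_j=\infty$.

### 2.2 Gaussian-based kernels

The Gaussian-based kernel of order $2r$, $r\ge1$, is

$$g_{2r}(x)=\sum_{s=0}^{r-1}\frac{(-1)^s}{2^ss!}\phi^{(2s)}(x),$$

and $\widehat F_{2r}$ is the estimator (1.1) with $k=g_{2r}$. For $q=0,1,2$, define the coefficients $c_{q,s}(r)$, $0\le s\le q(r-1)$, by

$$\sum_sc_{q,s}(r)z^s=\Big(\sum_{s=0}^{r-1}\frac{(-z/2)^s}{s!}\Big)^q.$$

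### 2.3 Exact moments of ISE

Let $\mathrm{ISE}_1,\ldots,\mathrm{ISE}_p$ be the errors of $p$ estimators computed from the same sample. They may have different kernels and bandwidths, and repetitions are allowed. For each estimator put

$$H_0(x)=x_+,\qquad H_1=H_0*k_h,\qquad H_2=H_1*k_h,$$

and write $H_{l,q}$ for these functions for the $l$th estimator.

The moments are sums over *diagrams* $(I,\mathcal P)$, where $I\subseteq\{1,\ldots,2p\}$ and $\mathcal P$ is a partition of $I$. The vertices of a diagram are the blocks of $\mathcal P$ and the singletons outside $I$. With $v(i)$ denoting the vertex containing $i$, edge $l$ joins $v(2l-1)$ to $v(2l)$. Define

$$(Dy)_l=y_{v(2l-1)}-y_{v(2l)},\qquad q_l=|I\cap\{2l-1,2l\}|,$$

$$\omega(I,\mathcal P)=(-1)^{p+|I|}\,n^{-|I|}\,n(n-1)\cdots(n-|\mathcal P|+1).$$

Empty products equal one.

**Theorem 1.** *Let $F$ be any cdf with $\mathrm E|X_1|^p<\infty$, and let each kernel satisfy $\int(1+|x|)|k(x)|dx<\infty$. Then, for all bandwidths $h_l\ge0$,*

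$$\mathrm E\prod_{l=1}^p\mathrm{ISE}_l=\sum_{(I,\mathcal P)}\omega(I,\mathcal P)\,\mathrm E\prod_{l=1}^pH_{l,q_l}\big((DY)_l\big),\tag{2.2}$$

*where the coordinates $Y_v$ are independent with cdf $F$. If $\mathrm E|X_1|^p=\infty$, then $\mathrm E[\mathrm{ISE}_l^p]=\infty$.*

For TNM distributions the expectations in (2.2) can be evaluated. An edge with $q_l=0$ meets no other edge. Delete these edges and their endpoints, let $p_0$ be their number, and let $D$ now refer to what remains. Assign a component $j_v\in\{1,\ldots,m\}$ to each remaining vertex, and put $\mu_{\mathbf j}=(\mu_{j_v})$, $b_{\mathbf j}=(b_{j_v})$, $\Lambda=\operatorname{diag}(\sigma_{j_v}^2)$, and

$$\Sigma_{\mathbf j}=\begin{pmatrix}D\Lambda D^\top+\operatorname{diag}(q_lh_l^2)&-D\Lambda\\-\Lambda D^\top&\Lambda\end{pmatrix}.$$

**Theorem 2.** *Let the sample have density (2.1), and let $\mathrm{ISE}_l=\mathrm{ISE}[\widehat F_{2r_l}(\cdot;h_l)]$ with $h_l>0$. For all $n,p\ge1$,*

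$$\mathrm E\prod_{l=1}^p\mathrm{ISE}_l=\sum_{(I,\mathcal P)}\omega(I,\mathcal P)V_F^{p_0}\sum_{\mathbf j,\mathbf s}\Big(\prod_vw_{j_v}\Big)\Big(\prod_lc_{q_l,s_l}(r_l)h_l^{2s_l}\Big)\phi_{\Sigma_{\mathbf j}}^{(2\mathbf s-\mathbf 2,-\mathbf 1)}\big(D\mu_{\mathbf j},\,b_{\mathbf j}-\mu_{\mathbf j}\big).\tag{2.3}$$

*The products on the right run over the remaining vertices and edges, and $0\le s_l\le q_l(r_l-1)$. Vertex coordinates with $b_{j_v}=\infty$ are omitted from $\phi_{\Sigma_{\mathbf j}}$, and the inner sum is one when $I=\varnothing$. These moments determine the joint distribution of the ISEs.*

The number of terms does not depend on $n$. The normal cdfs involved have dimension at most $3p$, and at most $p$ for NM distributions. The constant $V_F$ is evaluated in Appendix B. Moments involving the EDF follow on letting $h_l\downarrow0$.

### 2.4 Mean and covariance

For $p=1$, Theorem 2 gives the integrated squared bias and integrated variance of $\widehat F_{2r}$ for every TNM distribution:

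$$\mathrm{ISB}=-U_2+2U_1-V_F,\qquad \mathrm{IV}=\frac{U_2-h\psi(g_{2r})}n,\tag{2.4}$$

where

$$U_q=\sum_sc_{q,s}(r)h^{2s}\sum_{i,j}w_iw_j\,\phi_{\Sigma_{ij,q}}^{(2s-2,-1,-1)}(\mu_i-\mu_j,\,b_i-\mu_i,\,b_j-\mu_j),$$

$$\Sigma_{ij,q}=\begin{pmatrix}\sigma_{ij}^2+qh^2&-\sigma_i^2&\sigma_j^2\\-\sigma_i^2&\sigma_i^2&0\\\sigma_j^2&0&\sigma_j^2\end{pmatrix},\qquad\sigma_{ij}^2=\sigma_i^2+\sigma_j^2.$$

Without truncation the last two coordinates disappear, and (2.4) is the formula of Oryshchenko (2016).

For $p=2$ it is convenient to regroup the terms. Let primes refer to the second estimator, put $A_q(x)=H_q(x)-x/2$, and define

$$\zeta_{qq'}=\operatorname{Cov}[A_q(X_1-X_2),A'_{q'}(X_1-X_3)],\qquad\xi=\operatorname{Cov}[A_2(X_1-X_2),A_2'(X_1-X_2)].$$

Whenever $F$ has finite variance,

$$\operatorname{Cov}[\mathrm{ISE},\mathrm{ISE}']=\frac4n\Big[\zeta_{11}-\frac{n-1}n(\zeta_{12}+\zeta_{21})+\frac{(n-1)^2}{n^2}\zeta_{22}\Big]+\frac{2(n-1)}{n^3}(\xi-2\zeta_{22}).\tag{2.5}$$

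For NM distributions and Gaussian-based kernels,

$$\begin{aligned}\zeta_{qq'}&=\sum_{i,j,l}w_iw_jw_l\,\Omega_{qq'}(\mu_i-\mu_j,\mu_i-\mu_l;\sigma_{ij}^2,\sigma_{il}^2,\sigma_i^2)-U_qU'_{q'},\\ \xi&=\sum_{i,j}w_iw_j\,\Omega_{22}(\mu_i-\mu_j,\mu_i-\mu_j;\sigma_{ij}^2,\sigma_{ij}^2,\sigma_{ij}^2)-U_2U_2',\end{aligned}\tag{2.6}$$

where

$$\Omega_{qq'}(x,x';u,u',v)=\frac14\sum_{\eta,\eta'=\pm1}\sum_{s,s'}c_{q,s}(r)c_{q',s'}(r')h^{2s}(h')^{2s'}\phi_\Sigma^{(2s-2,2s'-2)}(\eta x,\eta'x').$$

Here $\Sigma$ has diagonal entries $u+qh^2$ and $u'+q'(h')^2$, and off-diagonal entry $\eta\eta'v$. Zero bandwidths may be substituted directly, except in $\xi$ when $h=h'=0$. In that case $\xi=\operatorname{Var}(X_1)/2-V_F^2$.

### 2.5 Normal approximation

The gain from smoothing, with its mean and variance, is denoted by

$$\Delta=\mathrm{ISE}[F_n]-\mathrm{ISE}[\widehat F_{2r}(\cdot;h)],\qquad M=\mathrm E\Delta,\qquad\tau^2=\operatorname{Var}\Delta.$$

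Both $M$ and $\tau^2$ are available exactly from the preceding formulae. When $M>0$, Cantelli's inequality gives the finite sample bound $\Pr(\Delta>0)\ge M^2/(M^2+\tau^2)$. The next result shows that the two moments approximately determine the law of $\Delta$. It is stated in terms of the effective bandwidth $\delta=h/\sqrt{2r}$.

**Theorem 3.** *Let $F$ have a finite mean and a density of bounded variation. There are constants $C,\delta_0>0$, depending only on $F$, such that for all $n\ge2$, $r\ge1$ and $0<\delta\le\delta_0$,*

$$\sup_x\big|\Pr(\Delta\le M+\tau x)-\Phi(x)\big|\le C\Big(\delta+\frac1{n^2\delta}\Big)^{1/5}.$$

## 3 Choice of kernel order

Let $h^*_{n,r}$ be any global minimiser of the exact MISE of $\widehat F_{2r}$. Write $M_{n,r}$ for the resulting mean gain, and

$$\Pi_{n,r}=\Pr\big\{\mathrm{ISE}[\widehat F_{2r}(\cdot;h^*_{n,r})]<\mathrm{ISE}[F_n]\big\}.$$

**Theorem 4.** *Let $F$ be an NM distribution, $\sigma=\min_j\sigma_j$, and $\theta_r=\operatorname{Var}[f^{(2r-2)}(X_1)]/R(f^{(2r-2)})$. The sequence $\theta_r$ is bounded away from zero and infinity, and as $n\to\infty$,*

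$$\sup_{r\ge1}\big|\Pi_{n,r}-\Phi(Z_{n,r})\big|\to0,\qquad Z_{n,r}=\Big(\frac{\sqrt2}{\pi\sigma\theta_r}\Big)^{1/2}r^{3/4}n^{-1/(8r-2)}.\tag{3.1}$$

*For any fixed $0<\eta<1$ and any sequence $r=r_n$:*

1. *if $2r\le(1-\eta)\ln n/(3\ln\ln n)$, then $\Pi_{n,r}\to1/2$;*
2. *if $2r\ge(1+\eta)\ln n/(3\ln\ln n)$, then $\Pi_{n,r}\to1$;*
3. *if $M_{n,r}\ge\eta\sup_{r'}M_{n,r'}$, then $\Pi_{n,r}\to1$.*

If only one component has variance $\sigma^2$, and its mean is $\mu_*$, the proof shows that $\theta_r\to\sum_jw_j\phi(\mu_j;\mu_*,\sigma_j^2+\sigma^2)$. This limit may replace $\theta_r$ in (3.1). For the normal distribution one may therefore take

$$Z_{n,r}=(8/\pi)^{1/4}r^{3/4}n^{-1/(8r-2)}.$$

Thus an estimator whose bandwidth alone is optimised loses to the EDF in about half of all large samples. By part 3, an estimator whose order is also optimised wins in almost all of them.

A discontinuity brings the threshold down to a finite order.

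**Theorem 5.** *Let $f$ be a TNM density which is not infinitely differentiable. Let $\nu\ge0$ be the smallest integer for which $f^{(\nu)}$ has a jump, and let $J^2$ be the sum of its squared jumps. For fixed $r$,*

$$\lim_{n\to\infty}\Pi_{n,r}=\begin{cases}1/2,&2r<\nu+2,\\\Phi(z),&2r=\nu+2,\\1,&2r>\nu+2,\end{cases}$$

*where*

$$z=2^rr!\,(2r-1)\Big\{\frac{\beta\,\psi(g_{2r})}{(4r-1)\operatorname{Var}[f^{(\nu)}(X_1)]}\Big\}^{1/2},\qquad\beta=\frac{J^2}\pi\int_0^\infty\frac{P(u^2/2)^2}{u^{2\nu+4}}du.$$

*Here $P$ is the $\mathrm{Gamma}(r,1)$ cdf, and $z=\infty$ if the variance vanishes.*

For example, the half-normal density has $\nu=0$, $J^2=2/\pi$ and $\operatorname{Var}f(X_1)=(2/\sqrt3-1)/\pi$. With $r=1$, one has $\psi(g_2)=1/\sqrt\pi$ and $\beta=J^2(2-\sqrt2)/(3\sqrt\pi)$, so $z\approx1.035$. The second order Gaussian kernel beats the EDF with limiting probability about 0.85, and every higher order does so with limiting probability one.

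## 4 Concluding remarks

Every moment of ISE is available in closed form for a class of distributions which allows for boundaries and jumps. The second moment supplies a reason for using higher order kernels that is not visible in MISE: above the thresholds of Section 3, the gain from smoothing is realised with probability tending to one.

The results concern non-random bandwidths. The thresholds are asymptotic, and because Theorem 4 involves iterated logarithms, the exact mean and variance should be used at moderate sample sizes. The exponent 1/5 in Theorem 3 is not claimed to be optimal.

# Appendices

From Lemma 1 onwards, $c$ and $C$ are positive constants which may change from line to line. They depend only on $F$, except in the proof of Theorem 5, where $r$ is fixed. The relation $a\asymp b$ means $ca\le b\le Ca$. The characteristic function of $F$ is $\varphi_f$.

## A Proofs

**Proof of Theorem 1.** The starting point is the identity behind the energy distance; cf. Baringhaus and Franz (2004). The signed measure $G$ with distribution function $\widehat F-F$ has mass zero and a finite first moment. By Fubini's theorem,

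$$\mathrm{ISE}=-\int G(-\infty,z]\,G(z,\infty)\,dz=-\iint(x-y)_+\,dG(x)\,dG(y).$$

Since $k$ is symmetric, this gives

$$\mathrm{ISE}=-\frac1{n^2}\sum_{i,j}H_2(X_i-X_j)+\frac1n\sum_i\int[H_1(X_i-y)+H_1(y-X_i)]\,dF(y)-V_F,\tag{A.1}$$

with $V_F=\iint H_0(x-y)\,dF(x)\,dF(y)$.

Multiply $p$ such expressions. Each term has $2p$ arguments; let $I$ be the set of those filled by observations. The term has coefficient $(-1)^{p+|I|}n^{-|I|}$. Exactly $n(n-1)\cdots(n-|\mathcal P|+1)$ choices of indices have their ties described by $\mathcal P$, and all have the expectation shown in (2.2). These expectations are finite because $|H_q(x)|$ grows at most linearly. This proves (2.2).

For the converse, fix a bounded interval of positive probability, and suppose it contains $X_2,\ldots,X_n$. For a sufficiently large constant $L$, one has $|\widehat F(z)-F(z)|\ge1/(2n)$ whenever $L\le z\le X_1-L$ or $X_1+L\le z\le-L$. On this event, which is independent of $X_1$, it follows that $\mathrm{ISE}\ge(|X_1|-2L)_+/(4n^2)$. ∎

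**Proof of Theorem 2.** Each deleted edge contributes the factor $V_F$ to (2.2). Under convolution of normal derivatives, both the variances and the orders of differentiation add. Hence for $q=1,2$,

$$H_q(x)=\sum_sc_{q,s}(r)h^{2s}\phi^{(2s-2)}(x;0,qh^2).$$

Insert this and (2.1) into (2.2). What remains is to evaluate

$$\mathrm E\Big[\prod_l\phi^{(2s_l-2)}\big((DY)_l;0,q_lh_l^2\big)\prod_v\mathbf 1\{Y_v\le b_{j_v}\}\Big],\qquad Y\sim N(\mu_{\mathbf j},\Lambda).\tag{A.2}$$

Let $W\sim N(0,\operatorname{diag}(q_lh_l^2))$ be independent of $Y$. The vector $(DY+W,-Y)$ is an invertible linear image of $(W,Y)$, so its covariance matrix $\Sigma_{\mathbf j}$ is positive definite. By the definition of repeated integration and the symmetry of a centred normal law,

$$\mathrm E\Big[\prod_l\big(x_l+(DY)_l+W_l\big)_+\prod_v\mathbf 1\{b_{j_v}-Y_v\ge0\}\Big]=\phi_{\Sigma_{\mathbf j}}^{(-\mathbf 2,-\mathbf 1)}(x+D\mu_{\mathbf j},\,b_{\mathbf j}-\mu_{\mathbf j}).$$

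Integrating out $W$ turns the $l$th factor into $\phi^{(-2)}(x_l+(DY)_l;0,q_lh_l^2)$. This function grows linearly and has bounded derivatives of every positive order, so differentiation under the expectation is allowed. Differentiating $2s_l$ times in each $x_l$ at $x=0$ evaluates (A.2) and proves (2.3).

By (A.1), each ISE is at most a constant multiple of $1+\max_i|X_i|$. Since $F$ has at most Gaussian tails, the joint moment generating function is finite everywhere, and the moments determine the law. The passage to $h=0$ is valid because $\sup_x|H_q(x)-H_0(x)|=O(h)$. ∎

**Proof of (2.4)–(2.6).** The preceding calculation gives $U_q=\mathrm EH_q(X_1-X_2)$. Also $H_2(0)=h\iint(x-y)_+k(x)k(y)\,dx\,dy=h\psi(k)$. Take expectations in (A.1). The part free of $n$ is ISB and the part proportional to $1/n$ is IV, which gives (2.4).

Symmetry of $k$ gives $A_q(x)=[H_q(x)+H_q(-x)]/2$, so (A.1) holds with $A_q$ in place of $H_q$. For an even function $A$ put

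$$\bar A(x)=\mathrm EA(x-X_1)-\mathrm EA(X_2-X_1),$$

$$\tilde A(x,y)=A(x-y)-\bar A(x)-\bar A(y)-\mathrm EA(X_2-X_1).$$

The decomposition of Hoeffding (1948) is then

$$\mathrm{ISE}-\mathrm{MISE}=\frac2n\sum_i\Big(\bar A_1-\frac{n-1}n\bar A_2\Big)(X_i)-\frac2{n^2}\sum_{i<j}\tilde A_2(X_i,X_j).\tag{A.3}$$

Summands with different index sets are uncorrelated, and $\mathrm E[\tilde A_2\tilde A_2']=\xi-2\zeta_{22}$. This proves (2.5). Expressing $A_q$ through $H_q(\pm x)$ and evaluating as in (A.2) proves (2.6). ∎

The remaining proofs use the Fourier transform $\kappa$ of $(g_{2r})_h$. With $y=h^2t^2/2=r\delta^2t^2$,

$$\kappa(t)=e^{-y}\sum_{s<r}\frac{y^s}{s!}=1-P(y),\qquad P(y)=\frac{y^r}{r!}\rho(y),\qquad\rho(y)=r\int_0^1u^{r-1}e^{-yu}du.$$

The function $\rho$ is decreasing, with $e^{-y}\le\rho\le1$ and $-1\le\rho'/\rho\le0$. These facts, Stirling's lower bound, and Markov's inequality for the gamma law give

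$$P(y)\le\min\{1,\,y,\,(3\delta^2t^2)^r\},\qquad\kappa(t)\le(\delta t)^{-2},\qquad P'\le r^{-1/2},\qquad r-y\le\frac{yP'}P\le r.\tag{A.4}$$

In particular,

$$P(y)\le(y/y_1)^{r/2}P(y_1)\qquad\text{for }0<y\le y_1\le r/2.\tag{A.5}$$

For $q=1,2$, the function $a_q=A_q-A_0$ is even, continuous and rapidly decreasing. Its second distributional derivative is $k_h^{*q}-k_0$, so $\hat a_q(t)=(1-\kappa^q)/t^2$. Put

$$\varepsilon=a_2(0)=h\psi(g_{2r}),\qquad\ell=(a_2-a_1)*f,\qquad\lambda=\ell-n^{-1}a_2*f.$$

Then $\hat\ell=t^{-2}\kappa P\varphi_f$. By (A.1) and (A.3),

$$M=\frac{\varepsilon-N}n-B,\qquad N=\frac1\pi\int_0^\infty\frac{1-\kappa^2}{t^2}|\varphi_f|^2dt,\qquad B=\frac1\pi\int_0^\infty\frac{P^2}{t^2}|\varphi_f|^2dt,\tag{A.6}$$

$$\Delta-M=\frac2n\sum_i[\lambda(X_i)-\mathrm E\lambda(X_1)]+\frac2{n^2}\sum_{i<j}\tilde a_2(X_i,X_j).\tag{A.7}$$

Here $B$ is the ISB, and (A.6) is equivalent to the Fourier formula of Abdous (1993).

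**Lemma 1.** *Under the assumptions of Theorem 3, for $\delta_0$ small enough and uniformly in $r$,*

$$\varepsilon\asymp\delta,\qquad N+B\le C\delta^2,\qquad\|a_q*f\|_\infty\le C\delta^2,$$

$$\|\tilde a_2\|_\infty\le C\delta,\qquad\sup_x\mathrm E\tilde a_2(x,X_1)^2\le C\delta^3,\qquad\mathrm E\tilde a_2(X_1,X_2)^2\ge c\delta^3.$$

*The operator on $L^2(F)$ with kernel $\tilde a_2$ has norm at most $C\delta^2$. Moreover,*

$$\tau\ge c\,\delta^{3/2}/n,\qquad\big|\tau-2\{\operatorname{Var}\ell(X_1)/n\}^{1/2}\big|\le C\delta^{3/2}/n.\tag{A.8}$$

**Proof.** By (A.4), $0\le\hat a_q\le\min(6\delta^2,t^{-2})$, and $\hat a_2\ge3/(4t^2)$ for $t\ge\sqrt2/\delta$. Fourier inversion and Plancherel's theorem give

$$\|a_2\|_\infty=\varepsilon\asymp\delta,\qquad R(a_2)\le C\delta^3,\qquad R(a_2')\le C\delta,\qquad N+B\le9\delta^2R(f).$$

The total variation of $\hat a_q$ on $(0,\infty)$ is at most $C\delta^2$. For $r=1$ this holds because $\hat a_q$ is decreasing. For $r\ge2$, the function $1-\kappa^q$ is increasing and at most $\min(1,18\delta^4t^4)$, so integration by parts bounds the variation by $4\int_0^\infty t^{-3}(1-\kappa^q)dt\le C\delta^2$. Since the sine integral is bounded,

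$$\Big|\int_0^xa_q\Big|=\frac1\pi\Big|\int_0^\infty\operatorname{Si}(tx)\,d\hat a_q(t)\Big|\le C\delta^2.$$

Integration by parts against the finite measure $df$ now gives $\|a_q*f\|_\infty\le C\delta^2$. The two upper bounds for $\tilde a_2$ follow, as $f$ is bounded.

The inequality $|a_2(x)-\varepsilon|^2\le|x|R(a_2')$ shows that $a_2\ge\varepsilon/2$ on an interval $|x|\le c\delta$. The density of $X_1-X_2$ is continuous and positive at zero. Hence for small $\delta$,

$$\mathrm E\tilde a_2^2\ge\mathrm Ea_2(X_1-X_2)^2-2\|a_2*f\|_\infty^2\ge c\delta^3.$$

If $g\in L^2(F)$ and $g_0=g-\mathrm Eg(X_1)$, the quadratic form of the operator at $g$ is $(2\pi)^{-1}\int\hat a_2|\widehat{g_0f}|^2$. This lies between zero and $6\delta^2\|f\|_\infty\mathrm Eg(X_1)^2$, which bounds the norm. Finally, (A.7) gives

$$\tau^2=4n^{-1}\operatorname{Var}\lambda(X_1)+2(n-1)n^{-3}\mathrm E\tilde a_2^2,$$

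and (A.8) follows. ∎

**Proof of Theorem 3.** A martingale representation is used, as in Hall (1984). The inequality of Heyde and Brown (1970; see also Haeusler, 1988) states that martingale differences $d_i$ with respect to a filtration $\mathcal F_i$, with $\sum\mathrm Ed_i^2=1$, satisfy

$$\sup_x\Big|\Pr\Big(\sum d_i\le x\Big)-\Phi(x)\Big|\le C\Big\{\sum\mathrm Ed_i^4+\operatorname{Var}\sum\mathrm E[d_i^2\mid\mathcal F_{i-1}]\Big\}^{1/5},$$

with an absolute constant. By (A.7), $(\Delta-M)/\tau=\sum d_i$, where

$$d_i=u(X_i)+\sum_{j<i}v(X_i,X_j),\qquad u=\frac{2[\lambda-\mathrm E\lambda(X_1)]}{n\tau},\qquad v=\frac{2\tilde a_2}{n^2\tau}.$$

Let $T$ be the operator with kernel $v$, and let $v_2(x,x')=\mathrm E[v(x,X_1)v(x',X_1)]$. The normalisation gives $n\mathrm Eu^2\le1$ and $n^2\mathrm Ev^2\le4$. Lemma 1 gives

$$\|u\|_\infty^2\le C\delta,\qquad\|v\|_\infty^2\le\frac C{n^2\delta},\qquad S:=\sup_xv_2(x,x)\le\frac C{n^2},\qquad\|T\|^2\le\frac{C\delta}{n^2}.$$

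Conditionally on $X_i$, the terms $v(X_i,X_j)$, $j<i$, are independent and centred. Therefore

$$\sum\mathrm Ed_i^4\le8\big(n\mathrm Eu^4+n^2\mathrm Ev^4+3n^3S^2\big)\le C\Big(\delta+\frac1{n^2\delta}+\frac1n\Big).$$

The sum of the conditional variances equals

$$n\mathrm Eu^2+\sum_j(n-j)\{2(Tu)(X_j)+v_2(X_j,X_j)\}+2\sum_{j<l}(n-l)v_2(X_j,X_l).$$

The kernel $v_2$ is centred in each argument, and $\mathrm Ev_2(X_1,X_2)^2\le\|T\|^2\mathrm Ev^2$. The variance of the last display is thus at most

$$C\big(n^3\|T\|^2\mathrm Eu^2+n^3S^2+n^4\|T\|^2\mathrm Ev^2\big)\le C(\delta+1/n).$$

Since $2/n\le\delta+1/(n^2\delta)$, the theorem follows. ∎

**Lemma 2.** *Let $f$ be an NM density, $\sigma=\min_j\sigma_j$, and $R_p=R(f^{(p)})$.*

*(a) As $p\to\infty$, $R_p\asymp\{p/(e\sigma^2)\}^p$ and $R_{p+1}/R_p\sim p/\sigma^2$.*

*(b) For all $p\ge0$, $\operatorname{Var}f^{(p)}(X_1)\asymp R_p$.*

*(c) For some $C_1>0$ and all $u>0$, $\int_u^\infty t^{-2}|\varphi_f|^2dt\ge ce^{-C_1u^2}$.*

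**Proof.** Merge identical components, and put $Q(t)=e^{\sigma^2t^2/2}\varphi_f(t)$, so that $|Q|\le1$. Every sequence $t\to\infty$ has a subsequence along which

$$Q(t+u)\to\sum_{j:\sigma_j=\sigma}w_jz_je^{i\mu_ju}\quad\text{for all }u,\qquad|z_j|=1.\tag{A.9}$$

The means in this sum are distinct, so the limit is a non-zero analytic function. As $Q$ is itself analytic and non-zero, $\inf_{u\ge0}\int_u^{u+1}|Q|^2>0$. This proves (c).

Let $t_p=\sqrt p/\sigma$ and

$$\chi_p(u)=(1+u/t_p)_+^p\exp(-\sigma^2t_pu-\sigma^2u^2/2).$$

Then $\chi_p(u)\le e^{-\sigma^2u^2/2}$ and $\chi_p(u)\to e^{-\sigma^2u^2}$. Fourier inversion gives

$$f^{(p)}(x)=2\{p/(e\sigma^2)\}^{p/2}\operatorname{Re}\{(-i)^pe^{-it_px}\Psi_p(x)\},$$

where $\Psi_p$ has Fourier transform $\chi_p(u)Q(t_p+u)$. Along a subsequence on which (A.9) holds, dominated convergence shows that $\Psi_p$ tends in $L^2$ to

$$\Psi=\sum_{j:\sigma_j=\sigma}w_jz_j\,\phi(\cdot;\mu_j,2\sigma^2)\ne0.$$

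The Riemann–Lebesgue lemma removes the oscillating terms, leaving

$$\frac{R_p}{\{p/(e\sigma^2)\}^p}\to2\int|\Psi|^2,\qquad\frac{\operatorname{Var}f^{(p)}(X_1)}{R_p}\to\frac{\int f|\Psi|^2}{\int|\Psi|^2}.$$

Both limits are finite and positive. Dominated convergence in $R_p=\pi^{-1}\int_0^\infty t^{2p}|\varphi_f|^2dt$ also gives $R_{p+1}/(t_p^2R_p)\to1$. Every subsequence has a further subsequence of this kind, and the variance is positive for each fixed $p$. This proves (a) and (b).

If the narrowest component is unique, then $|\Psi|^2/\int|\Psi|^2=\phi(\cdot;\mu_*,\sigma^2)$. This gives the limit of $\theta_r$ stated after Theorem 4. ∎

**Proof of Theorem 4.** The assertion about $\theta_r$ is Lemma 2(b). By (A.6) and Lemma 1, $M(h)$ is continuous, is positive for small $h$, and tends to $-\infty$ as $h\to\infty$. So $h=h^*_{n,r}$ exists and is positive. At this bandwidth,

$$B\le\varepsilon/n,\qquad B\le V_F/n.$$

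Since $P\ge1/2$ for $t\ge\sqrt2/\delta$, Lemma 2(c) gives $B\ge ce^{-2C_1/\delta^2}$. Hence for large $n$, uniformly in $r$,

$$\delta^2\le C/\ln n.\tag{A.10}$$

*An upper bound for $\tau$.* Let $r\ge2$, $t_1=\min\{\sqrt r,1/(\sqrt2\delta)\}$ and $y_1=r\delta^2t_1^2$. Then $y_1\le r/2$, and $t_1\ge1$ for large $n$. By Lemma 2(c), $B\ge cP(y_1)^2e^{-C_1r}$. Put $c_1=e^{-2C_1}$. From (A.5) and $2r-3\ge r/2$,

$$\int_0^{c_1t_1}t^{-4}P^2dt\le P(y_1)^2t_1^{-3}c_1^{2r-3}\le CBt_1^{-2}.$$

The integral of $t^{-4}P^2|\varphi_f|^2$ over $t>c_1t_1$ is at most $\pi B/(c_1t_1)^2$. Thus $\operatorname{Var}\ell(X_1)\le\|f\|_\infty R(\ell)\le CB(r^{-1}+\delta^2)$. With (A.8) and $B\le\varepsilon/n$, this yields

$$\tau^2\le C\Big(\frac B{nr}+\frac{\delta^3}{n^2}\Big),\qquad r\ge2.\tag{A.11}$$

*Bounds for the bias.* For arbitrary $h>0$ put $B_0=h^{4r}R_{2r-1}/(2^rr!)^2$. Let $\mathrm E_0$ denote expectation under the density proportional to $t^{4r-2}|\varphi_f|^2$ on $(0,\infty)$. Then

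$$B=B_0\,\mathrm E_0\rho(y)^2,\qquad\mathrm E_0y=\frac{h^2R_{2r}}{2R_{2r-1}}\le Crh^2,\qquad hB'(h)=4B_0\,\mathrm E_0\Big[\rho^2\,\frac{yP'}P\Big].$$

As $\rho$ decreases, $\mathrm E_0[y\rho^2]\le\mathrm E_0y\,\mathrm E_0\rho^2$. Jensen's inequality and (A.4) therefore give

$$e^{-Crh^2}\le B/B_0\le1,\qquad4r(1-Ch^2)B\le hB'(h)\le4rB.\tag{A.12}$$

The bound $P'\le r^{-1/2}$ also gives $0\le hN'(h)\le Ch\delta$.

It suffices to prove (3.1) along an arbitrary sequence $r=r_n$. After passing to a subsequence, $h=h^*_{n,r}$ either tends to zero or is bounded away from zero.

*Case 1: $h\to0$.* The condition $M'(h)=0$ reads $hB'=(\varepsilon-hN')/n$. By (A.12),

$$B\sim\frac\varepsilon{4rn},\qquad M\sim\Big(1-\frac1{4r}\Big)\frac\varepsilon n.$$

Substitute $B=B_0e^{O(rh^2)}$ and take the $(4r-1)$th root. This gives

$$h\sim\varsigma_rn^{-1/(4r-1)},\qquad\varsigma_r=\Big\{\frac{\psi(g_{2r})(2^rr!)^2}{4rR_{2r-1}}\Big\}^{1/(4r-1)}.\tag{A.13}$$

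Stirling's formula, Lemma 2(a) and $\psi(g_{2r})\asymp r^{-1/2}$ show that $\varsigma_r\to\sigma$ as $r\to\infty$. In particular $Z_{n,r}^2\asymp r^2\delta$. Along a further subsequence, one of the following holds.

(a) *$r^2\delta\to\infty$.* Then $r\to\infty$, and (A.11) gives $\tau^2/M^2\le C\{(r^2\delta)^{-1}+\delta\}\to0$. By Chebyshev's inequality $\Pi_{n,r}\to1$. Also $\Phi(Z_{n,r})\to1$.

(b) *$r^2\delta$ is bounded.* Then $rh^2=2r^2\delta^2\to0$, so $B\sim B_0$. Put $\ell_0=(-1)^{r-1}h^{2r}f^{(2r-2)}/(2^rr!)$. One has $\hat\ell=\kappa\rho\,\hat\ell_0$ and $0\le1-\kappa\rho\le2y$. Hence

$$R(\ell-\ell_0)\le h^4\frac{R_{2r}}{R_{2r-2}}R(\ell_0)=o\{R(\ell_0)\}.$$

Since $f$ is bounded and $\operatorname{Var}\ell_0(X_1)=\theta_rR(\ell_0)$ with $\theta_r\ge c$,

$$\frac4n\operatorname{Var}\ell(X_1)\sim\frac{\theta_r\varepsilon R_{2r-2}}{rn^2R_{2r-1}}\asymp\frac\delta{r^2n^2}.$$

This dominates $\delta^3/n^2$, so (A.8) gives

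$$\frac{M^2}{\tau^2}\sim\Big(1-\frac1{4r}\Big)^2\frac{r\varepsilon R_{2r-1}}{\theta_rR_{2r-2}}.$$

Along subsequences where $r$ is bounded, $M/\tau$ and $Z_{n,r}$ both tend to zero. If $r\to\infty$, the law of large numbers for the gamma distribution gives $\kappa(u/\delta)\to\mathbf 1\{|u|<1\}$ for $|u|\ne1$. Dominated convergence then gives $\varepsilon\sim\delta/\pi$. By Lemma 2(a) and (A.13),

$$\frac{M^2}{\tau^2}\sim\frac{2r^2}{\sigma^2\theta_r}\cdot\frac{\sigma n^{-1/(4r-1)}}{\pi\sqrt{2r}}=Z_{n,r}^2.$$

Finally, $\delta\ge cr^{-1/2}n^{-1/3}$ and $r=O(\delta^{-1/2})$ imply $1/\delta=O(n^{4/9})$. Theorem 3 therefore gives $\Pi_{n,r}=\Phi(M/\tau)+o(1)=\Phi(Z_{n,r})+o(1)$.

*Case 2: $h\ge h_0>0$.* By (A.10), $r\to\infty$, and so $r\delta=h\sqrt{r/2}\to\infty$. Indeed (A.10) gives $r\ge ch_0^2\ln n$, whence $Z_{n,r}\to\infty$.

To bound $M$ from below, compare $h$ with $h/L$ for a constant $L\ge2$. If $t^2\le L/(2\delta^2)$, then (A.5) gives $P(y/L^2)\le L^{-r/2}P(y/L)\le L^{-r/2}P(y)$. For the remaining $t$ use $|\varphi_f|^2\le e^{-\sigma^2t^2}$. Thus

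$$B(h/L)\le L^{-r}B(h)+\delta e^{-\sigma^2L/(2\delta^2)}.$$

By (A.10), $L$ can be fixed so that the exponential is at most $n^{-2}$. For large $n$, optimality of $h$ gives

$$M(h)\ge M(h/L)\ge\frac\varepsilon{Ln}-\frac{C\delta^2}n-\frac\varepsilon{L^rn}-\frac\delta{n^2}\ge\frac{c\delta}n.\tag{A.14}$$

Now (A.11) yields $\tau^2/M^2\le C\{(r\delta)^{-1}+\delta\}\to0$, so $\Pi_{n,r}\to1$. This completes the proof of (3.1).

Parts 1 and 2 follow from

$$\ln Z_{n,r}^2=\frac32\ln r-\frac{\ln n}{4r-1}+O(1),$$

in which both leading terms increase with $r$.

For part 3, first take $r=\lceil\ln n\rceil$. Case 1 is impossible by (A.13), so (A.14) shows that $n\sqrt{\ln n}\,\sup_rM_{n,r}$ is bounded away from zero. Now suppose that $\Pi_{n,r_n}$ does not tend to one. Then Case 1(b) holds along a subsequence, where

$$\delta=O\big(\min\{r^{-2},n^{-1/(4r-1)}\}\big)=O(1/\ln n).$$

The last step uses the first bound when $r\ge\sqrt{\ln n}$ and the second otherwise. Thus $M_{n,r_n}\le\varepsilon/n=o(\sup_rM_{n,r})$ along this subsequence, contrary to the hypothesis. ∎

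**Proof of Theorem 5.** The bias calculation parallels that for non-smooth densities in density estimation; cf. van Eeden (1985). Let $J_l$ be the jumps of $f^{(\nu)}$, at distinct points $x_l$. Repeated integration by parts gives

$$t^{2\nu+2}|\varphi_f(t)|^2=\Big|\sum_lJ_le^{ix_lt}\Big|^2+O(1/t),\qquad t\to\infty,$$

and the left side is bounded on $(0,\infty)$.

If $2r\ge\nu+2$, substitute $u=ht$ in (A.6). The function $u^{-2\nu-4}P(u^2/2)^2$ is integrable, so dominated convergence and the Riemann–Lebesgue lemma give $B\sim\beta h^{2\nu+3}$ as $h\to0$. If $2r<\nu+2$, dominated convergence gives $B\sim h^{4r}R(f^{(2r-1)})/(2^rr!)^2$. In either case $B\sim\beta_0h^\gamma$, with $\beta_0>0$ and $\gamma=\min(4r,2\nu+3)\ge3$.

The optimal bandwidth exists as before. It tends to zero because $B$ is positive and increasing, and $B(h^*_{n,r})\le V_F/n$. Write $\psi=\psi(g_{2r})$. As $h\to0$,

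$$M(h)=\{1+o(1)\}\psi h/n-\{1+o(1)\}\beta_0h^\gamma,$$

with error terms independent of $n$. Since $x-x^\gamma/\gamma$ has its unique maximum on $(0,\infty)$ at $x=1$, the optimal bandwidth satisfies

$$nh^{\gamma-1}\to\frac\psi{\gamma\beta_0},\qquad M\sim\Big(1-\frac1\gamma\Big)\frac{\psi h}n.\tag{A.15}$$

In particular $n^2h\to\infty$, and Theorem 3 gives $\Pi_{n,r}=\Phi(M/\tau)+o(1)$.

If $2r>\nu+2$, then

$$R(\ell)\le C\int_0^\infty t^{-2\nu-6}P^2dt=O(h^{2\nu+5})=O(h^3/n).$$

By (A.8), $\tau=O(h^{3/2}/n)$, and hence $M/\tau\to\infty$.

If $2r\le\nu+2$, then $f^{(2r-2)}\in L^2$, and dominated convergence gives $h^{-2r}\ell\to(-1)^{r-1}f^{(2r-2)}/(2^rr!)$ in $L^2$. With $s^2=\operatorname{Var}f^{(2r-2)}(X_1)$, (A.8) becomes

$$\tau=\frac{2h^{2r}\{s+o(1)\}}{2^rr!\sqrt n}+O(h^{3/2}/n).$$

When $2r=\nu+2$, one has $\gamma=4r-1$ and $\beta_0=\beta$, and (A.15) gives $M/\tau\to z$.

When $2r<\nu+2$, the function $f^{(2r-2)}$ is continuous, tends to zero at infinity, and is not identically zero. If $s=0$, it would be constant on the support of $F$ and zero elsewhere, which is impossible. Thus $s>0$. Now $\gamma=4r$, so $\tau\asymp h^{1/2}/n$ and $M/\tau\to0$. ∎

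## B Evaluation of the exact expressions

The following recursion is the usual integration by parts for truncated normal moments; cf. Tallis (1961). Start from $x_i\phi_\Sigma+\sum_j\Sigma_{ij}\partial_j\phi_\Sigma=0$, and apply the derivatives and integrals specified by a vector $\alpha$ with $\alpha_i=-1$. With $e_j$ the unit vectors, the result is

$$\phi_\Sigma^{(\alpha-e_i)}(x)=x_i\phi_\Sigma^{(\alpha)}(x)+\sum_j\Sigma_{ij}\,\phi_\Sigma^{(\alpha+e_j)}(x).$$

Every term on the right has fewer indices equal to $-2$ than the term on the left. After finitely many steps, only the $N(0,\Sigma)$ cdf $\Phi_\Sigma$ and its derivatives remain. The derivatives follow from the product rule and

$$\partial_i\Phi_\Sigma(x)=\phi(x_i;0,\Sigma_{ii})\,\Phi_{\Sigma_{-i\mid i}}\big(x_{-i}-\Sigma_{-i,i}\,x_i/\Sigma_{ii}\big),$$

where $\Sigma_{-i\mid i}$ is the conditional covariance matrix of the other coordinates given the $i$th.

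To evaluate $V_F=\mathrm E(X_1-X_2)_+$, split the range of the first variable at $\min(b_i,b_j)$ for each pair of components. This gives

$$V_F=\sum_{i,j}w_iw_j\Big\{\phi_{S_{ij}}^{(-2,-1)}\big(\mu_i-\mu_j,\,\min(b_i,b_j)-\mu_i\big)+T_{ij}\Big\},\qquad S_{ij}=\begin{pmatrix}\sigma_{ij}^2&-\sigma_i^2\\-\sigma_i^2&\sigma_i^2\end{pmatrix}.$$

Here $T_{ij}=0$ unless $b_j<b_i$, in which case

$$T_{ij}=[m_i(b_i)-m_i(b_j)]\,\Phi_j(b_j)-[\Phi_i(b_i)-\Phi_i(b_j)]\,m_j(b_j),$$

with $\Phi_j(x)=\Phi((x-\mu_j)/\sigma_j)$ and $m_j(x)=\mu_j\Phi_j(x)-\sigma_j^2\phi(x;\mu_j,\sigma_j^2)$.
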